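\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{\sc Remark}[section]
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newtheorem{exa}{\sc Example}[section]
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}
\def\E{\mathrm E}\def\d{\mathrm d}\def\e{\mathrm e}\def\i{\mathrm i}
\def\Re{\mathop{\rm Re}}\def\Im{\mathop{\rm Im}}\def\Var{\mathop{\rm Var}}
\def\veps{\varepsilon}\def\R{{\bf R}}
\def\convd{\stackrel{d}{\longrightarrow}}
\def\qed{\hfill$\Box$\medskip}

\title{Minimax rates and confidence intervals for an analytic mixture density
in a disaggregation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the density of a random AR(1) coefficient from one path of the
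Gaussian aggregated process. On an interval, the density is assumed to have the usual
semiparametric form, with unknown memory parameters and with a regular factor that is
bounded and analytic in a known plane domain. We prove that the minimax rate at a point
$x$ is $n^{-\omega(x)/2}$, where $\omega$ solves a mixed Dirichlet--Neumann problem and
tends to one at a unit root lying inside the domain. If the domain contains $[-1,1]$, the
minimax order of the integrated squared error is $\int_{-1}^1n^{-\omega(x)}\d x$. An
explicit estimator attains the pointwise rate. At the price of an arbitrarily slowly
growing factor, it is asymptotically normal around the true density. We also determine
when the Gegenbauer estimator, with its usual truncation, converges at a polynomial rate.
\end{abstract}

\section{Introduction}

Many economic and physical series are observed only as totals over a large population of
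heterogeneous units. Robinson (1978) and Granger (1980) modelled each unit as an AR(1)
process with its own random coefficient, and Granger showed that the total has long memory
when enough coefficients lie near one. The law of the coefficient describes how
persistence is distributed over the population. Recovering it from the total alone is
known as the {\em disaggregation problem}.

Leipus et al.\ (2006) estimated the density $\varphi$ of the coefficient by a Gegenbauer
series with about $\log n$ terms and proved consistency. Philippe et al.\ (2014) extended
this to infinitely divisible aggregates, and Chong (2006) treated polynomial densities;
Leipus et al.\ (2014) give a survey. Celov, Leipus and Philippe (2010) proved that the
Gegenbauer estimator is asymptotically normal around its own mean. Their simulations also
suggested that its weight parameter should be $\alpha=1-2d$, where $d$ is the memory
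parameter, and they left the justification open. These results do not say how accurately
$\varphi$ can be recovered. Nor do they give confidence intervals for $\varphi(x)$,
because the bias may dominate the random error.

We answer both questions for the Gaussian aggregate and the semiparametric densities
considered by these authors, under the additional assumption that the regular factor of
$\varphi$ is bounded and analytic in a known domain $D$. Outside $D$ the mixing law is
unrestricted. The minimax rate at $x$ is $n^{-\omega(x)/2}$, without logarithmic factors.
Here $\omega(x)$ is the probability that a planar Brownian motion started at $x$ leaves a
certain domain through the unit circle. The power law of $\varphi$ at a unit root in $D$
makes part of the boundary {\em reflecting}. As a result, the exponent approaches the
parametric value $1/2$ at that root, which is the region responsible for long memory. Not
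knowing the memory parameters costs nothing in the rate, and the estimator yields
confidence intervals of nearly optimal length. When $D$ contains $[-1,1]$, we also find
the minimax order of the integrated squared error.

Several of the tools are classical. The estimator adapts the continuation formula of
Carleman, Goluzin and Krylov (see Aizenberg (1993)). The role of harmonic measure in the
stability of analytic continuation goes back to the two-constants theorem (see Trefethen
(2020)). Related statistical problems are the Cauchy problem for the Laplace equation
(Golubev and Khasminskii (2001)) and the deconvolution of supersmooth densities (Butucea
and Tsybakov (2008)). Our preliminary estimator of $d$ uses M\"untz--Legendre functions
(Borwein et al.\ (1994)). Nearly parametric rates for $d$ were obtained for other spectral
classes by Iouditsky et al.\ (2001) and Frederiksen et al.\ (2012).

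Section 2 defines the exponent and the estimator and states the main results. The memory
parameters are estimated in Section 3, and the main results are proved in Section 4.
Section 5 concerns the Gegenbauer estimator and the rule $\alpha=1-2d$. The lemmas are
proved in two appendices.

\section{Preliminaries and the main results}

Let $Y^{(j)}_t=a^{(j)}Y^{(j)}_{t-1}+\veps^{(j)}_t$, $j\ge1$, be stationary processes. The
innovations are i.i.d.\ with mean zero and variance $\sigma_\veps^2>0$. The coefficients
are i.i.d., independent of the innovations, and their law $\Phi$ on $(-1,1)$ satisfies
\begin{equation}\label{stat}
 \int(1-y^2)^{-1}\Phi(\d y)<\infty .
\end{equation}
The finite dimensional distributions of $N^{-1/2}\sum_{j\le N}Y^{(j)}_t$ converge to those
of the {\em aggregated process} $X_t$. This is the centred stationary Gaussian sequence
with spectral density
\begin{equation}\label{f}
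 f(\lambda)=\frac{\sigma_\veps^2}{2\pi}\int\frac{\Phi(\d y)}{|1-y\e^{\i\lambda}|^2}.
\end{equation}
We observe $X_1,\dots,X_{n+2}$. Both $\Phi$ and $\sigma_\veps^2$ are unknown.

Let $D$ be a bounded Jordan domain, symmetric about the real axis. Write
$D\cap\R=(x_-,x_+)$, and suppose that $D_0=D\cap(-1,1)$ is not empty. We distinguish
$$
 \mbox{Case 0: }\ \pm1\notin D;\qquad
 \mbox{Case 1: }\ 1\in D,\ -1\notin D;\qquad
 \mbox{Case 2: }\ [-1,1]\subset D .
$$
The remaining possibility reduces to Case 1 on replacing $X_t$ by $(-1)^tX_t$. Fix $M>0$
and $0<\underline d\le\overline d<1/2$.

\medskip\noindent{\sc Assumption A}\ \ On $D_0$ the law $\Phi$ has a density
\begin{equation}\label{A}
 \varphi(y)=\begin{cases}
 \psi(y)&\mbox{in Case 0},\\
 (1-y)^{1-2d_1}\psi(y)&\mbox{in Case 1},\\
 (1-y)^{1-2d_1}(1+y)^{1-2d_2}\psi(y)&\mbox{in Case 2},\end{cases}
\end{equation}
where $d_j\in[\underline d,\overline d]$, the function $\psi$ is holomorphic in $D$ with
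$|\psi|\le M$, and $\psi\ge1/M$ at those of the points $\pm1$ which lie in $D$.

\medskip Let $\cal P$ be the set of pairs $(\Phi,\sigma_\veps^2)$ satisfying (\ref{stat})
and Assumption A. Apart from analyticity, Case 1 is the form assumed by Celov et al.\
(2010), and Case 2 is that of Leipus et al.\ (2006). We write $d$ for the vector of memory
parameters present in (\ref{A}). In Case 0 there are none, and all terms involving them
are to be omitted.

\medskip\noindent{\em The exponent.} Let $U$ be the open upper half of the unit disc,
$\Gamma$ the open upper unit semicircle, and $D^-=D\cap\{\Im z<0\}$. Put $J_1=(1,x_+)$ if
$1\in D$, and $J_2=(x_-,-1)$ if $-1\in D$; otherwise these sets are empty. Then
$$
 \Omega=U\cup D_0\cup D^-
$$
is a Jordan domain whose boundary contains $\Gamma$, $J_1$ and $J_2$. Let $h$ map $\Omega$
conformally onto a domain $\Pi$, which is
\begin{itemize}\itemsep0pt
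\item[] the strip $0<\Re s<1$ in Case 0,
\item[] the half-strip $0<\Re s<1$, $\Im s>0$ in Case 1,
\item[] a rectangle $0<\Re s<1$, $0<\Im s<H$ in Case 2,
\end{itemize}
so that $\Gamma$ goes onto the right side, $J_1$ onto the bottom and $J_2$ onto the top.
The height $H$ is determined by $D$. Define
$$
 \omega=\Re h .
$$
Thus $\omega$ is harmonic in $\Omega$, equals $1$ on $\Gamma$, has zero normal derivative
on $J_1\cup J_2$, and vanishes on the rest of the boundary. At a unit root lying in $D$,
the map $h$ turns an angle $3\pi/2$ between circular arcs into a right angle. By Schwarz
reflection, near such a root,
\begin{equation}\label{corner}
 |z\mp1|\asymp|h(z)-h(\pm1)|^3,\qquad 1-\omega(y)\asymp(1\mp y)^{1/3}\quad(y\in D_0).
\end{equation}

\noindent{\em The estimator.} Let $W_t=X_{t+2}-X_t$, with spectral density
$g(\lambda)=4\sin^2\lambda\,f(\lambda)$ and covariances $\gamma(k)$. Put
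$$
 \hat\gamma(k)=\frac1n\sum_{t=1}^{n-k}W_tW_{t+k},\qquad
 I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nW_t\e^{\i t\lambda}\Big|^2,
$$
with $\hat\gamma(k)=0$ for $k\ge n$ and $\hat\gamma(-k)=\hat\gamma(k)$. If
$\mu_k=\sigma_\veps^2\int y^k\Phi(\d y)$, then (\ref{f}) gives
\begin{equation}\label{mom}
 \gamma(0)=2\mu_0,\qquad\gamma(1)=\mu_1,\qquad\gamma(k)=\mu_k-\mu_{k-2}\quad(k\ge2).
\end{equation}
Hence the Cauchy transform $F(z)=\sigma_\veps^2\int(z-y)^{-1}\Phi(\d y)$ satisfies
\begin{equation}\label{F}
 F(z)=\frac1{z-z^{-1}}\Big(\frac{\gamma(0)}2+\sum_{k\ge1}\gamma(k)z^{-k}\Big),\qquad|z|>1 .
\end{equation}
Let $\hat F$ be the right side of (\ref{F}) with $\hat\gamma$ in place of $\gamma$, and
let $\hat\sigma_\veps^2=\hat\gamma(0)/2$.

Fix $x\in D_0$ and put $s_0=h(x)$. In Case 0, normalize $h$ so that $s_0$ is real. For
$\tau>0$ let $q(s)=s^{-1}\exp(\tau s+s^2)$. For a trial value $\theta$ of $d$ define, in
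Cases 0, 1 and 2 respectively,
$$
 R_\theta(s)=\begin{cases}
 q(s-s_0),\\[2pt]
 q(s-s_0)+\e^{4\pi\i\theta_1}q(s-\bar s_0),\\[2pt]
 \sum_{m\in{\bf Z}}\e^{4\pi\i m(\theta_1+\theta_2)}
 \{q(s-s_0+2\i mH)+\e^{4\pi\i\theta_1}q(s-\bar s_0+2\i mH)\}.\end{cases}
$$
With $P(z)=(1-z^2)^3(z-x_-)(x_+-z)$, put
$$
 \Lambda_\theta(Y)=\frac1{2\pi^2P(x)}\,\Re\int_{J_1\cup\Gamma\cup J_2}
 P(z)\,Y(z)\,R_\theta(h(z))\,\d h(z),
$$
where the path has the positive orientation of $\partial\Omega$. Our estimator is
\begin{equation}\label{est}
 \hat\varphi_n(x)=\hat\sigma_\veps^{-2}\Lambda_{\hat d}(\hat F),\qquad
 \tau=\tfrac12\log n+\ell_n,\quad0\le\ell_n\le\log\log n,
\end{equation}
where $\hat d$ is defined in Section 3.

The numerator is a weighted periodogram. Indeed, let
$c_k=\Lambda_\theta(z^{-k}/(z-z^{-1}))$ and
$\kappa_\theta(\lambda)=c_0+2\sum_{k\ge1}c_k\cos k\lambda$. Then
$\Lambda_\theta(\hat F)=\int_0^\pi\kappa_\theta I_n\,\d\lambda$. We estimate the variance
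of $\hat\varphi_n(x)$ by
$$
 \hat s_n^2=\frac{2\pi}{n\hat\sigma_\veps^4}\int_0^\pi\kappa_{\hat d}^2\,\hat g^2\,\d\lambda,
 \qquad\hat g(\lambda)=\frac1{2\pi}\sum_{|k|\le\sqrt n}\hat\gamma(k)\e^{\i k\lambda}.
$$

In Sections 2--4, stochastic orders and limits are uniform over $\cal P$, that is, they
hold along every sequence in $\cal P$.

\begin{theorem}\label{t1}
Let Assumption A hold and let $x\in D_0$.

\noindent(i) If $\ell_n=0$, then $\hat\varphi_n(x)-\varphi(x)=O_P(n^{-\omega(x)/2})$.

\noindent(ii) If $\ell_n\to\infty$, however slowly, then
$$
 \frac{\hat\varphi_n(x)-\varphi(x)}{\hat s_n}\convd{\rm N}(0,1),
$$
and $\hat s_n$ is of exact order $n^{-\omega(x)/2}\e^{(1-\omega(x))\ell_n}$ in probability.

\noindent(iii) If $M$ is large enough, there is $c>0$ such that
$$
 \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\cal P}\
 {\rm P}\big(|T_n-\varphi(x)|\ge c\,n^{-\omega(x)/2}\big)\ge\tfrac14,
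$$
where the infimum is over all estimators. This remains true when $d$ is known.
\end{theorem}

\begin{theorem}\label{t2}
Let Assumption A hold in Case 2, and put $\rho_n=\int_{-1}^1n^{-\omega(y)}\d y$. There is
an estimator $\tilde\varphi_n$, not using $d$, with
$\int_{-1}^1(\tilde\varphi_n-\varphi)^2\d y=O_P(\rho_n)$. If $M$ is large enough, there is
$c>0$ such that, even when $d$ is known,
$$
 \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\cal P}\
 {\rm P}\Big(\int_{-1}^1(T_n-\varphi)^2\d y\ge c\rho_n\Big)\ge\tfrac14 .
$$
\end{theorem}

Both theorems are proved in Section 4. In Case 2 the minimum of $\omega$ on $[-1,1]$ is
positive, so $\rho_n$ decreases polynomially.

\begin{remark}
By part (ii), $\hat\varphi_n(x)\pm1.96\,\hat s_n$ is an asymptotic 95\% confidence interval
for $\varphi(x)$, uniformly over $\cal P$. No condition on the moving average coefficients
of $X$ is needed. The estimator requires $D$ and $[\underline d,\overline d]$, but not $M$.
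We do not treat a data-driven choice of $D$, and we make no claim about small samples.
\end{remark}

\begin{example}
Let $D$ be the lens $|\arg\frac{1+z}{1-z}|<\vartheta$, where $0<\vartheta<\pi$. This is
Case 0. The function $\log\frac{1+z}{1-z}$ maps $\Omega$ onto a strip, so that
$\omega(x)=2\vartheta/(2\vartheta+\pi)$ and the rate is $n^{-\vartheta/(2\vartheta+\pi)}$.
Comparison with the limiting lens $\vartheta=\pi$ shows that no domain in Case 0 gives a
better rate than $n^{-1/3}$. In Cases 1 and 2, by (\ref{corner}), the exponent
$\omega(x)/2$ tends to $1/2$ as $x\to1$.
\end{example}

\begin{example}
Granger's density $Cy^{2p-1}(1-y^2)^{1-2d}$ and the FARIMA$(0,d,0)$ mixture density
$Cy^{d-1}(1-y)^{1-2d}(1+y)$, both on $(0,1)$ and with $0<d<1/2$, fall under Case 1 for
every $D\ni1$ whose closure avoids $(-\infty,0]$. The second is not square integrable and
is therefore excluded in Celov et al.\ (2010).
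\end{example}

\section{Estimation of the memory parameters}

All our estimators are scale invariant, so in upper bounds we take $\sigma_\veps^2=1$. The
positive constants $c$ and $C$ may depend on $D$, $M$, $\underline d$, $\overline d$ and
$x$, but not on $n$, $\tau$, $\theta$ or $\Phi$. Let $\|\cdot\|$ be the norm of
$L^2(0,\pi)$. For a real absolutely continuous $\kappa$ put
$$
 \|\kappa\|_*=\|\kappa\|+\|\kappa'\|,\qquad Q_n(\kappa)=\int_0^\pi\kappa\,(I_n-g)\,\d\lambda .
$$
The next lemma holds uniformly over all laws satisfying (\ref{stat}). It is proved in
Appendix A.

\begin{lemma}\label{Q}
(i) $\sup_{\|\kappa\|_*\le1}|Q_n(\kappa)|=O_P(n^{-1/2})$ and $\|\hat g-g\|=O_P(n^{-1/4})$.

\noindent(ii) $g\le2/\pi$, $\ |\E Q_n(\kappa)|\le C\|\kappa\|_*/n$, and
$$
 \Var Q_n(\kappa)=\frac{2\pi}n\|\kappa g\|^2+O\Big(\frac{\|\kappa\|_*^2\log n}{n^2}\Big).
$$
(iii) If $0<\|\kappa_n\|_*\le C\|\kappa_ng\|\log n$, then
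$\sqrt{n/2\pi}\;Q_n(\kappa_n)/\|\kappa_ng\|\convd{\rm N}(0,1)$.
\end{lemma}

Suppose $1\in D$. We construct $\hat d_1$; in Case 2, $\hat d_2$ is obtained in the same
way from $(-1)^tX_t$. Choose $r_0<1/2$ so that $(1-r)/(1+r)\in D$ for all complex
$|r|\le2r_0$. Let $K=\lceil\log n\rceil$. For $\theta\in[\underline d,\overline d]$ put
$$
 B_\theta(s)=\prod_{l}\frac{l-s}{l+1+s},\qquad
 l\in\{1,2,\dots,2K\}\cup\{2\theta,2\theta+2,\dots,2\theta+2K\},
$$
$$
 m_\theta(s)=\frac{s(s+2)(s+3)(s+4)(s+1+2\theta)(s+3+2\theta)}{(s+5)^9}\,B_\theta(s).
$$
The rational function $m_\theta$ is $O(|s|^{-3})$ and has no poles in $\Re s>-5$. Hence
$$
 V_\theta(v)=\frac1{2\pi\i}\int_{\Re s=0}m_\theta(s)v^{-s-1}\d s,\qquad v>0,
$$
is real and continuously differentiable, vanishes for $v\ge1$, and satisfies
$\int_0^1V_\theta(v)v^s\d v=m_\theta(s)$ for $\Re s>-5$. With
$v=2r_0^{-1}\tan(\lambda/2)$, define
$$
 Z_n(\theta)=\int_0^1V_\theta(v)\,v^{2\theta}\,\frac{\pi I_n(\lambda)}{8\sin^2(\lambda/2)}\,\d v
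 =:\int_0^\pi\chi_\theta I_n\,\d\lambda .
$$
Let $\hat d_1$ be the smallest minimizer of $|Z_n|$ on $[\underline d,\overline d]$.

\begin{proposition}\label{pd}
Under Assumption A, in Cases 1 and 2, $\hat d-d=O_P\big((\log n)^{3/2}n^{-1/2}\big)$.
\end{proposition}

\noindent{\sc Proof.} Write $d=d_1$, $t=\tan(\lambda/2)$ and $r=(1-y)/(1+y)$. Since
$|1-y\e^{\i\lambda}|^2=(1+y)^2\cos^2(\lambda/2)(r^2+t^2)$,
$$
 S:=\frac{\pi g(\lambda)}{8\sin^2(\lambda/2)}=\int_0^\infty\frac{\nu(\d r)}{r^2+t^2},
$$
where $\nu$ is the image of $(1+y)^{-2}\Phi(\d y)$. On $(0,2r_0)$ the measure $\nu$ has
density $\varphi(y)/2=r^{1-2d}\sum_k\nu_kr^k$, with $\nu_0\ge c$ and
$|\nu_k|\le C(2r_0)^{-k}$. Also $\int_{r\ge r_0}r^{-2}\nu(\d r)\le C$. For $t<r_0$ and
$\beta>-1$ not an odd integer,
$$
 \int_0^{r_0}\frac{r^\beta\,\d r}{r^2+t^2}=\frac{\pi t^{\beta-1}}{2\cos(\pi\beta/2)}
 +\sum_{j\ge0}\frac{(-1)^jr_0^{\beta-2j-1}}{\beta-2j-1}\,t^{2j}.
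$$
For $|\beta|<1$ this follows by subtracting the integral over $(r_0,\infty)$ from that over
$(0,\infty)$, and for other $\beta$ by analytic continuation. The numbers $\beta=k+1-2d$
stay away from the integers. Therefore
\begin{equation}\label{S}
 S=\sum_{k\ge0}a_kv^{k-2d}+\sum_{j\ge0}b_jv^{2j}\quad(0<v\le1),\qquad
 a_0\ge c,\quad|a_k|+|b_k|\le C4^{-k}.
\end{equation}

Put $\delta=2(\theta-d)$, so that $|\delta|\le1-c$. Each factor of $B_\theta$ has modulus at
most one on $\Re s\ge-1/2$, so $m_\theta$ is bounded there. Since $m_\theta(2j+2\theta)=0$
for $j\le K$ and $4^{-K}\le1/n$,
$$
 z(\theta):=\int_0^\pi\chi_\theta g\,\d\lambda=\sum_{k=0}^{2K}a_km_\theta(k+\delta)+O(1/n).
$$
At $s=\delta$ all the numbers $l-s$ and $l+1+s$ exceed a positive constant. Taking
logarithms gives $|m_\theta(\delta)|\asymp|\delta|K^{-3/2-3\delta}$. At $s=k+\delta$ with
$1\le k\le2K$, the factor $l=k$ has modulus at most $|\delta|$, and each factor with
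$l\ge k+2$ is at most its value at $s=1+\delta$. Thus
$$
 |m_\theta(k+\delta)|\le C|\delta|\prod_{l\ge k+2}\frac{l-1-\delta}{l+2+\delta}
 \le C|\delta|(k/K)^{9/2+3\delta}.
$$
The term $k=0$ dominates, and for large $n$
\begin{equation}\label{z}
 z(d)=O(1/n),\qquad|z(\theta)|\ge c|\delta|K^{-3/2-3\delta}-C/n .
\end{equation}

On the line $\Re s=-4$, a factor of $B_\theta$ with $l\ge4$ has modulus at most
$(l+4)/(l-3)$. Hence $|m_\theta|+|\partial_\theta m_\theta|\le K^C(1+|s|)^{-3}$ there.
Moving the line of integration to $\Re s=-4$ gives
$|V_\theta(v)|+v|V_\theta'(v)|\le K^Cv^3$, and likewise for $\partial_\theta V_\theta$.
Consequently $\|\chi_\theta\|_*+\|\partial_\theta\chi_\theta\|_*\le K^C$.

Now $Z_n(\theta)=z(\theta)+Q_n(\chi_\theta)$ and $|Z_n(\hat d_1)|\le|Z_n(d)|$, so
\begin{equation}\label{zz}
 |z(\hat d_1)|\le2|Q_n(\chi_d)|+|Q_n(\chi_{\hat d_1}-\chi_d)|+C/n .
\end{equation}
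Lemma \ref{Q}(i) and (\ref{z}) first give $\hat d_1-d=O_P(K^Cn^{-1/2})$. Then
$K^{\hat d_1-d}\to1$ in probability, and the second term in (\ref{zz}) is $O_P(K^C/n)$.
Finally, by (\ref{S}) and Plancherel's theorem,
$$
 \|\chi_dg\|^2\le C\int_0^1V_d^2\,\d v=\frac C{2\pi}\int_\R|m_d(-\tfrac12+\i u)|^2\d u\le C .
$$
So $Q_n(\chi_d)=O_P(n^{-1/2})$ by Lemma \ref{Q}(ii). Inserting these bounds in (\ref{z})
and (\ref{zz}) proves the claim. \qed

\section{Proofs of the main results}

Put
$$
 A=\e^{\tau(1-\omega(x))}.
$$
We need three lemmas, which are proved in Appendix B. In the first two, $\Phi$ may be a
signed measure whose variation satisfies (\ref{stat}) and which has a density (\ref{A}) on
$D_0$, with $\psi$ holomorphic in $D$. We take $\sigma_\veps^2=1$, define $f$, $g$ and $F$
by linearity, and put $N(\Phi)=|\Phi|((-1,1))+\sup_D|\psi|$. In Case 2 the constants in
these two lemmas are uniform for $x$ in compact subsets of $(-1,1)$.

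\begin{lemma}\label{bias}
For all large $\tau$ and all $\theta$,
$$
 |\Lambda_\theta(F)-\varphi(x)|\le CN(\Phi)\,A\,\big(\e^{-\tau}+\tau^{-10}|\theta-d|\big).
$$
\end{lemma}

\begin{lemma}\label{ker}
We have $\Lambda_\theta(F)=\int_0^\pi\kappa_\theta g\,\d\lambda$ and, for $\tau\ge1$,
$$
 \|\kappa_\theta\|\le CA,\qquad\|\kappa_\theta\|_*\le C\tau A,\qquad
 \|\kappa_\theta-\kappa_{\theta'}\|_*\le C\tau A|\theta-\theta'| .
$$
\end{lemma}

For the third lemma, set $d_j=0$ when the corresponding root is not in $D$, and let
$w(z)=(1-z)^{1-2d_1}(1+z)^{1-2d_2}$. Let $f_p$ denote (\ref{f}) with
$\sigma_\veps^2\Phi(\d y)$ replaced by $p(y)\d y$. On $(-1,1)\setminus D_0$, $h$ stands for
its boundary values.

\begin{lemma}\label{pert}
There is $L>0$ such that every interval $[T,T+L]$ with $T$ large contains a value $\tau$
with the following property. There is a function $p=p_1+p_2$ on $(-1,1)$, where
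$$
 p_1(y)=(1-y^2)^3\Re\e^{-2\pi\i d_1-\tau h(y)},
$$
such that

\noindent(a) $|p|\le Cw$, and $p/w$ extends from $D_0$ to a function holomorphic in $D$ and
bounded there by $C$;

\noindent(b) $\|f_{p_1}\|\le C\e^{-\tau}$, $\ |p_2|\le C\e^{-\tau}w$, and
$|\int p\,\d y|\le C\e^{-\tau}$;

\noindent(c) $|p(x)|\ge c\,\e^{-\tau\omega(x)}$.
\end{lemma}

\noindent{\sc Proof of Theorem \ref{t1}.} ($i$) By Lemma \ref{ker},
\begin{equation}\label{dec}
 \Lambda_{\hat d}(\hat F)-\varphi(x)=Q_n(\kappa_d)+Q_n(\kappa_{\hat d}-\kappa_d)
 +\{\Lambda_{\hat d}(F)-\varphi(x)\}.
\end{equation}
Put $\eta_n=An^{-1/2}=n^{-\omega(x)/2}\e^{(1-\omega(x))\ell_n}$. By Lemmas \ref{Q}(ii) and
\ref{ker}, the first term has second moment at most $C\eta_n^2$. By Lemma \ref{Q}(i), the
second is $O_P(\eta_n\tau|\hat d-d|)$. By Lemma \ref{bias}, the third is at most
$$
 C\eta_n\big(\e^{-\ell_n}+\tau^{-10}\sqrt n\,|\hat d-d|\big).
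$$
Also $\hat\sigma_\veps^2-1=Q_n(1)=O_P(n^{-1/2})=o_P(\eta_n)$. Proposition \ref{pd} now
yields
\begin{equation}\label{lin}
 \hat\varphi_n(x)-\varphi(x)=Q_n(\kappa_d)+O_P(\eta_n\e^{-\ell_n})+o_P(\eta_n),
\end{equation}
which proves ($i$).

\smallskip($ii$) We first show that
\begin{equation}\label{var}
 cA\le\|\kappa_dg\|\le CA .
\end{equation}
The upper bound follows from Lemma \ref{ker}. For the lower bound, take $p$ from Lemma
\ref{pert}, with the true $d$ and with a parameter $\tau'\in[\tau-T_0-L,\tau-T_0]$. Apply
Lemmas \ref{bias} and \ref{ker} to the measure $p(y)\d y$. If the constant $T_0$ is large
enough, then
$$
 \Big|\int_0^\pi\kappa_d\,g\,\frac{f_p}f\,\d\lambda\Big|
 \ge c\,\e^{-\tau'\omega(x)}-C\e^{-\tau\omega(x)}\ge\e^{-\tau\omega(x)}.
$$
In a fixed neighbourhood of a root lying in $D$ we have $w\le C\varphi$, and elsewhere
$w\le C(1-y^2)$. Hence $f_w\le Cf+Cf_{1-y^2}$. The last function has Fourier coefficients
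$O(1/k)$, so it is square integrable. Since $f\ge1/(8\pi)$, part (b) of Lemma \ref{pert}
gives $\|f_p/f\|\le C\e^{-\tau}$. The Cauchy--Schwarz inequality now proves (\ref{var}).

By (\ref{var}) and Lemma \ref{ker}, Lemma \ref{Q}(iii) applies to $\kappa_d$. As
$\sup|\kappa|\le C\|\kappa\|_*$,
$$
 \big|\,\|\kappa_{\hat d}\,\hat g\|-\|\kappa_dg\|\,\big|
 \le C\tau A\big(\|\hat g-g\|+|\hat d-d|\big)=o_P(A).
$$
Together with (\ref{lin}), this proves ($ii$).

\smallskip($iii$) Fix $d$. Take $p$ from Lemma \ref{pert} with $T=\frac12\log n$. For a
small fixed $\epsilon>0$, define two laws and two variances by
$$
 \sigma_0^2\Phi_0(\d y)=w(y)\,\d y,\qquad\sigma_1^2\Phi_1(\d y)=(w+\epsilon p)(y)\,\d y .
$$
By (a), both pairs belong to $\cal P$ if $M$ is large enough. By (b),
$\sigma_1^2-\sigma_0^2=O(n^{-1/2})$. So the densities satisfy
\begin{equation}\label{sep}
 \varphi_1-\varphi_0=\epsilon\sigma_0^{-2}p+O(n^{-1/2})\quad\mbox{uniformly on }(-1,1).
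\end{equation}
Since $\omega(x)<1$, part (c) gives $|\varphi_1(x)-\varphi_0(x)|\ge cn^{-\omega(x)/2}$ for
large $n$.

Let $\Sigma_u$ be the covariance matrix of order $n+2$ associated with $f_u$. We have
$\Sigma_w\ge c\,{\rm Id}$, and the Hilbert--Schmidt norm of $\Sigma_{p_1}$ is at most
$C\sqrt n\,\|f_{p_1}\|\le C$. Moreover $\pm\Sigma_{p_2}\le Cn^{-1/2}\Sigma_w$. Hence the
eigenvalues $e_j$ of $\epsilon\Sigma_w^{-1/2}\Sigma_p\Sigma_w^{-1/2}$ satisfy
$\sum e_j^2\le C\epsilon^2$. The Kullback--Leibler divergence between the two laws of the
sample is $\frac12\sum(e_j-\log(1+e_j))$, which is at most $1/2$ for small $\epsilon$. By
Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two
laws, any estimator therefore errs by at least $|\varphi_1(x)-\varphi_0(x)|/2$ with
probability at least $1/4$. \qed

\noindent{\sc Proof of Theorem \ref{t2}.} Let $\omega_*=\min_{[-1,1]}\omega<1$. By
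continuity, $n^{-\omega'}=o(\rho_n)$ for every $\omega'>\omega_*$.

Take $\ell_n=0$. The bounds following (\ref{dec}) are uniform on compact intervals
$\Delta\subset(-1,1)$, and the random factors in the last two do not depend on $x$.
Therefore
\begin{equation}\label{loc}
 \int_\Delta(\hat\varphi_n-\varphi)^2\d y=O_P\Big(\int_\Delta n^{-\omega(y)}\d y\Big).
\end{equation}
For a small fixed $\eta>0$, let $\tilde\varphi_n=\hat\varphi_n$ on $[-1+\eta,1-\eta]$.

Near $1$ we extrapolate. Let $\Delta=[1-2\eta,1-\eta]$ and $m=[\log n/\log(1/\eta)]$, and
let $\hat w$ be $w$ with $\hat d$ in place of $d$. Let $\pi_n$ be the projection of
$\hat\varphi_n/\hat w$, in $L^2(\Delta)$, on the polynomials of degree at most $m$. Put
$\tilde\varphi_n=\hat w\pi_n$ on $(1-\eta,1]$. The Taylor polynomial of $\psi$ at $1$ of
degree $m$ approximates $\psi$ on $[1-2\eta,1]$ within $C(C\eta)^{m+1}=O(n^{-1/2})$.
Expansion in Legendre polynomials shows that a polynomial of degree $m$ is bounded on
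$[1-2\eta,1]$ by $C\eta^{-1/2}7^m$ times its norm in $L^2(\Delta)$. Since
$|\hat w-w|\le C|\hat d-d|$, we get from (\ref{loc})
$$
 \sup_{(1-\eta,1]}|\tilde\varphi_n-\varphi|^2=O_P(n^{-\omega'}),\qquad
 \omega'=\min_\Delta\omega-\frac{2\log7}{\log(1/\eta)} .
$$
By (\ref{corner}), $\omega'>\omega_*$ for small $\eta$. The same construction near $-1$
completes the upper bound.

For the lower bound we use the pair $\Phi_0,\Phi_1$ above. By (\ref{sep}) and Lemma
\ref{pert}(b), it suffices to show $\int p_1^2\,\d y\ge c\rho_n$. Let $0\le\zeta\le1$ be
smooth, compactly supported in $(-1,1)$, and equal to $1$ near the minimizers of $\omega$.
Then
$$
 2\int p_1^2\,\d y\ge\int\zeta(1-y^2)^6\e^{-2\tau\omega}\d y
 -\Big|\int\zeta(1-y^2)^6\e^{-2\tau h}\d y\Big| .
$$
The first integral is at least $c\rho_n$. Since $h'\ne0$ on $(-1,1)$, one integration by
parts shows that the second is $O(\rho_n/\tau)$. \qed

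\section{The Gegenbauer estimator and the choice of $\alpha$}

Let $G_k(y)=\sum_jg_{k,j}y^j$ be the orthonormal polynomials for the weight
$(1-y^2)^\alpha$, $\alpha>-1$. Let $\hat\sigma(j)$ be the sample covariances of $X$, and
put $\hat\mu_j=\hat\sigma(j)-\hat\sigma(j+2)$. The estimator of Leipus et al.\ (2006), as
normalized by Celov et al.\ (2010), is
$$
 \hat\varphi_n^{(\alpha)}(y)=\hat\mu_0^{-1}(1-y^2)^\alpha\sum_{k=0}^{K_n}G_k(y)
 \sum_{j=0}^kg_{k,j}\hat\mu_j,
$$
where $K_n=[\gamma_0\log n]$ and $0<\gamma_0<(2\log(1+\sqrt2))^{-1}$.

\begin{proposition}\label{geg}
Let $\Phi$ be a fixed law satisfying (\ref{stat}), with a density $\varphi$ on $(-1,1)$.
Let $\Delta\subset(-1,1)$ be a compact interval of positive length. Then
$\int_\Delta(\hat\varphi_n^{(\alpha)}-\varphi)^2\d y=O_P(n^{-\epsilon})$ for some
$\epsilon>0$ if and only if $(1-y^2)^{-\alpha}\varphi(y)$ agrees almost everywhere on
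$(-1,1)$ with a function holomorphic in a neighbourhood of $[-1,1]$.
\end{proposition}

\noindent{\sc Proof.} Extend the sample by zeros on both sides. Its differences at lag two
consist of $W_1,\dots,W_n$ and four further terms of bounded variance. Their sample
covariances are related to the $\hat\mu_j$ exactly as in (\ref{mom}). By (\ref{gam}) below,
$\E|\hat\mu_j-\mu_j|\le C(j+1)n^{-1/2}$. The nonzero coefficients of $G_k$ alternate in
sign, so Bernstein's growth inequality gives
$\sum_j|g_{k,j}|=|G_k(\i)|\le C(k+1)^C(1+\sqrt2)^k$. Put $\zeta_k=\int\varphi G_k\,\d y$ and
$\varphi_K=(1-y^2)^\alpha\sum_{k\le K}\zeta_kG_k$. Then
\begin{equation}\label{gs}
 \|\hat\varphi_n^{(\alpha)}-\varphi_{K_n}\|_{L^2(\Delta)}
 =O_P\big(K_n^C(1+\sqrt2)^{K_n}n^{-1/2}\big),
\end{equation}
which decreases polynomially.

The sequence $K_n$ takes every large integer value. So a polynomial rate holds if and only
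if $\|\varphi_K-\varphi\|_{L^2(\Delta)}$ decreases geometrically in $K$. By Darboux's
formula (Szeg\H o (1975), Theorem 8.21.8), $\|G_k\|_{L^2(\Delta)}$ is bounded away from
zero. Geometric decrease of the error thus forces geometric decrease of $\zeta_k$. In that
case $\zeta=\sum\zeta_kG_k$ is holomorphic near $[-1,1]$. The function
$(1-y^2)^\alpha\zeta$ has the same moments as $\varphi$, so the two agree almost
everywhere. The converse is Bernstein's theorem on the approximation of analytic functions.
\qed

\begin{remark}
Let $\varphi(y)=(1-y^2)^{1-2d}\psi(y)$, where $0<d<1/2$ and $\psi$ is holomorphic near
$[-1,1]$ with $\psi(1)\ne0$. By Proposition \ref{geg}, the rate is polynomial for
$\alpha=1-2d$ and $\alpha=-2d$, and for no other $\alpha$. This explains the rule of Celov
et al.\ (2010) for such densities, though it does not decide between the two values. If
$d_1\ne d_2$ in Case 2, or if $\varphi$ fails to be analytic at one point of $(-1,1)$, then
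no $\alpha$ gives a polynomial rate on any interval. Granger's density and the FARIMA
density are examples.
\end{remark}

\begin{remark}
Suppose in addition that $D$ is the ellipse $|z+\sqrt{z^2-1}|<\varrho$, and take
$\alpha=1-2d$. Balancing (\ref{gs}) against the bias bound $\varrho^{-K}$ gives the rate
$n^{-\omega_G/2}$, up to logarithms, where
$\omega_G=\log\varrho/\log(\varrho(1+\sqrt2))$. The function
$$
 \frac{\log\varrho+{\rm sgn}(\Im z)\log|z+\sqrt{z^2-1}|}{\log(\varrho(1+\sqrt2))}
$$
is harmonic in $\Omega$ and equals $\omega_G$ on $[-1,1]$. It satisfies the boundary
conditions of $\omega$, except that it is smaller than $1$ on $\Gamma\setminus\{\i\}$.
Hence $\omega>\omega_G$ on $[-1,1]$. Even in this favourable case, Theorems \ref{t1} and
\ref{t2} improve on that bound by a power of $n$.
\end{remark}

\section{Appendix A. Proof of Lemma \ref{Q}}

Since $|1-y\e^{\i\lambda}|\ge|\sin\lambda|$, we have $g\le2/\pi$. By (\ref{mom}) and the
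inequality $|y|^{k-2}(1-y^2)\le2/k$, we have $|k\gamma(k)|\le2$ for all $k$.

Extend $\kappa$ evenly, with Fourier coefficients $\tilde\kappa(k)$, and let $T(\kappa)$ be
the $n\times n$ matrix with entries $\tilde\kappa(j-k)$. The vector $W=(W_1,\dots,W_n)'$
has covariance matrix $2\pi T(g)$, and $\int_0^\pi\kappa I_n\d\lambda=W'T(\kappa)W/(2n)$.
Hence
\begin{equation}\label{chi}
 Q_n(\kappa)-\E Q_n(\kappa)=\sum_{j=1}^ne_j(\xi_j^2-1),\qquad|e_j|\le\frac{2\sup|\kappa|}n,
\end{equation}
with independent standard normal $\xi_j$. Taking $\kappa=2\cos k\lambda$, and using
$|k\gamma(k)|\le2$ for the mean, we obtain for all $k$
\begin{equation}\label{gam}
 |\E\hat\gamma(k)-\gamma(k)|\le2/n,\qquad\E(\hat\gamma(k)-\gamma(k))^2\le C/n .
\end{equation}
We also have $Q_n(\kappa)=\frac12\sum_k\tilde\kappa(k)(\hat\gamma(k)-\gamma(k))$ and
$\sum_k(1+k^2)\tilde\kappa(k)^2\le C\|\kappa\|_*^2$. The Cauchy--Schwarz inequality gives
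the first claim of ($i$) and the bound on $\E Q_n(\kappa)$. Parseval's identity gives
$\E\|\hat g-g\|^2\le Cn^{-1/2}$.

Next, $\Var Q_n(\kappa)=2\pi^2n^{-2}\,{\rm tr}\,(T(\kappa)T(g))^2$. We use a standard
argument for products of Toeplitz matrices. Let $L(u)$ be the Laurent operator on
$\ell^2({\bf Z})$ with real symbol $u$, and let $E$ be the projection on the coordinates
$1,\dots,n$. Let $[u]$ be the Hilbert--Schmidt norm of $(1-E)L(u)E$, so that
$[u]^2=\sum_k\min(|k|,n)|\tilde u(k)|^2$. Then
$$
 [\kappa]\le C\|\kappa\|_*,\qquad[g]^2\le C\log n,\qquad[uv]\le[u]\sup|v|+[v]\sup|u| .
$$
The difference $T(uv)-T(u)T(v)=EL(u)(1-E)L(v)E$ has trace norm at most $[u][v]$. Applying
this to $(\kappa,g)$ and then to $(\kappa g,\kappa g)$ gives
$$
 {\rm tr}\,(T(\kappa)T(g))^2={\rm tr}\,T(\kappa^2g^2)+O(\|\kappa\|_*^2\log n).
$$
As ${\rm tr}\,T(\kappa^2g^2)=n\|\kappa g\|^2/\pi$, part ($ii$) follows.

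Under the condition of ($iii$), the variance is asymptotic to $2\pi\|\kappa_ng\|^2/n$, the
mean is negligible, and $\max e_j^2/\sum e_j^2\to0$ in (\ref{chi}). Lyapunov's theorem
completes the proof. \qed

\section{Appendix B. Proofs of Lemmas \ref{bias}--\ref{pert}}

We write $s=u+\i v$ and $\omega_0=\omega(x)$. With principal branches, $\varphi$ is
holomorphic and bounded in $D\setminus\overline{J_1\cup J_2}$. Since $\psi$ is real on
$(x_-,x_+)$, the boundary values from below satisfy
\begin{equation}\label{ph}
 \varphi\in\e^{-2\pi\i d_1}\R\ \mbox{ on }J_1,\qquad
 \varphi\in\e^{2\pi\i d_2}\R\ \mbox{ on }J_2 .
\end{equation}
The same holds for $w$.

The only pole of $R_\theta$ in $\overline\Pi$ is $s_0$, and its residue is $1$. In Cases 1
and 2, $\overline{R_\theta(\bar s)}=\e^{-4\pi\i\theta_1}R_\theta(s)$. In Case 2, also
$R_\theta(s+2\i H)=\e^{-4\pi\i(\theta_1+\theta_2)}R_\theta(s)$. Therefore
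\begin{equation}\label{Rph}
 R_\theta\in\e^{2\pi\i\theta_1}\R\ \mbox{ on }h(J_1),\qquad
 R_\theta\in\e^{-2\pi\i\theta_2}\R\ \mbox{ on }h(J_2).
\end{equation}
On these horizontal sides, $|R_\theta(s)|\le C\e^{\tau(u-\omega_0)}$.

\medskip\noindent{\sc Proof of Lemma \ref{bias}.} Let $N(\Phi)=1$. Put $\tilde F=F$ in $U$
and $\tilde F=F-2\pi\i\varphi$ in $D^-$. By the Sokhotski--Plemelj formulas, $\tilde F$
extends holomorphically to $\Omega$, and $\Im\tilde F(x)=-\pi\varphi(x)$. Let
$G=(P\tilde F)\circ h^{-1}$.

Near a root lying in $D$, the density is H\"older continuous and vanishes at the root, so
$F$ is bounded there. Thus $G$ is continuous on $\overline\Pi\cap\{u>0\}$, and in Case 2 it
is bounded. In all cases $|G|\le C$ on the right side of $\Pi$, because
$|F(\e^{\i\lambda})|\le1/\sin\lambda$.

\smallskip{\em Step 1. In Cases 0 and 1, $G=\sum_{j=0}^3\i^jG_j$, where the $G_j$ are
holomorphic in $\Pi$, $\Re G_j\ge0$ and $|G_j(s_0)|\le C$.}

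Any holomorphic function with bounded imaginary part and bounded value at $s_0$ has this
form, as one sees by adding a constant. Write
$$
 P(z)F(z)=\int\frac{P(z)-P(y)}{z-y}\,\Phi(\d y)+\int_{D_0}\frac{P(y)\varphi(y)}{z-y}\,\d y
 +\int_{y\notin D_0}\frac{P(y)}{z-y}\,\Phi(\d y).
$$
The first term is bounded on $\Omega$. Off the real axis, the imaginary part of the second
is bounded by $\pi\sup|P\varphi|$. It stays bounded when $2\pi\i P\varphi$ is subtracted in
$D^-$. The value of this continuation at $x$ is bounded, by Cauchy's estimate for
$\varphi'$ near $x$.

In the third term let $y\le x_-$, and put $\zeta=\sqrt{z-x_-}$ and $\eta=\sqrt{x_--y}$.
Then $\Re\zeta>0$ in $\Omega$, $|P(y)|\le C\eta^2$, and
$$
 \frac{\eta^2}{z-y}=\frac\eta{2\i}\Big(\frac1{\zeta-\i\eta}-\frac1{\zeta+\i\eta}\Big).
$$
Both fractions have positive real part in $\Omega$ and modulus at most $(x-x_-)^{-1/2}$ at
$z=x$. Points $y\ge x_+$, which occur only in Case 0, are treated with $\sqrt{x_+-z}$.
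Integrating over the positive and negative parts of $P(y)\Phi(\d y)$ proves the claim.

In Case 1, choose $v_1>0$ so small that $|G|\le C$ for $0<u,v\le v_1$. This is possible
because $h^{-1}(0)=x_+>1$. By the Schwarz--Pick lemma,
\begin{equation}\label{gr}
 |G_j(u+\i v)|\le\frac{C\e^{C|v|}}{u(1-u)}
\end{equation}
for $v\ge v_1$ in Case 1, and for all $v$ in Case 0.

\smallskip{\em Step 2. Let $L_\tau=\Pi\cap\{u=1/\tau\}$. Then
$|\int_{L_\tau}GR_\theta\,\d s|\le C\e^{-\tau\omega_0}$.}

In Case 2 this is immediate. So is the bound for the part $v\le v_1$ in Case 1. It remains
to bound $\int G_jR_\theta\,\d s$ over the half-line $v\ge v_1$ of $L_\tau$. In Case 0 we
take $v_1=0$, and the other half-line is treated in the same way. In both cases,
\begin{equation}\label{Rb}
 |R_\theta(u+\i v)|\le C\e^{\tau(u-\omega_0)}\e^{-v^2/2},\qquad-1\le u\le1/\tau .
\end{equation}

Write $G_j=2\Re G_j-\overline{G_j}$. A nonnegative harmonic function dominates its Poisson
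integral. The harmonic measure of $\Pi\cap\{u>1/\tau\}$ at $s_0$ has density at least
$c\,\e^{-C|v|}$ on our half-line. Hence
$$
 \int\Re G_j\,|R_\theta|\,\d v\le C\e^{-\tau\omega_0}\Re G_j(s_0)\le C\e^{-\tau\omega_0}.
$$
On $L_\tau$ we have $\overline{G_j(s)}=\overline{G_j(2/\tau-\bar s)}$, and the right side is
holomorphic in $s$. Replace the half-line by the horizontal segment from $1/\tau+\i v_1$ to
$2/\tau-1/2+\i v_1$, followed by a vertical half-line. By (\ref{gr}) and (\ref{Rb}), the
integral is at most
$$
 C\e^{-\tau\omega_0}\Big(\int_{1/\tau}^{1/2}\e^{-\tau u}\,\frac{\d u}u+\e^{-\tau/2}\Big)
 \le C\e^{-\tau\omega_0}.
$$

\smallskip{\em Step 3.} We apply the residue theorem in $\Pi_\tau=\Pi\cap\{u>1/\tau\}$. In
Cases 0 and 1 this requires a growth bound up to the right side. For a large constant
$C_1$, the function $\max(|G|^{1/2},C_1)$, extended by $C_1$ across that side, is
subharmonic. Averaging it over discs of radius $1/4$ and using (\ref{gr}) gives
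$|G|\le C\e^{C|v|}$ for $u\ge1/2$ and large $|v|$. The Gaussian factor in $R_\theta$ thus
removes the contribution from infinity. In all cases,
$2\pi\i P(x)\tilde F(x)=\int_{\partial\Pi_\tau}GR_\theta\,\d s$. Taking real parts gives
$$
 \varphi(x)=\frac1{2\pi^2P(x)}\,\Re\int_{\partial\Pi_\tau}GR_\theta\,\d s .
$$

This differs from $\Lambda_\theta(F)$ in three ways. First, it contains the integral over
$L_\tau$, which was bounded in Step 2. Second, it omits the parts $u\le1/\tau$ of the
horizontal sides. These contribute $O(\e^{-\tau\omega_0})$, since $PF$ is bounded on
$J_1\cup J_2$. Third, on the horizontal sides it contains the additional term
$\Re(-2\pi\i P\varphi R_\theta)=2\pi P\Im(\varphi R_\theta)$. By (\ref{ph}), (\ref{Rph})
and (\ref{corner}), its integral is at most
$$
 C|\theta-d|\int_0^1(1-u)^9\e^{\tau(u-\omega_0)}\d u\le C|\theta-d|\,A\tau^{-10}.
$$
Since $\e^{-\tau\omega_0}=A\e^{-\tau}$, the lemma follows. \qed

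\noindent{\sc Proof of Lemma \ref{ker}.} Reflection in $\Gamma$ extends $h$ from $U$ to the
upper half-plane, with $0<\Re h<2$. Hence
\begin{equation}\label{hp}
 |h'(\e^{\i\lambda})|\le C/\sin\lambda,\qquad|h''(\e^{\i\lambda})|\le C/\sin^2\lambda .
\end{equation}
On the right side of $\Pi$ we have $|R_\theta|\le CA$ and $|R_\theta'|\le C\tau A$. Up to a
constant factor, the contribution of $\Gamma$ to $c_k$ is
$\Re\int_0^\pi\e^{-\i k\lambda}B(\lambda)\d\lambda$, where
$$
 B(\lambda)=\frac{P(z)R_\theta(h(z))\,zh'(z)}{2\sin\lambda},\qquad z=\e^{\i\lambda}.
$$
By (\ref{hp}), $|B|\le CA\sin\lambda$ and $|B'|\le C\tau A$. Bessel's inequality, applied
to $B$ and $B'$ extended by zero, gives the first two bounds for this contribution.

On $J_1\cup J_2$ we have $|P(z)/(z-z^{-1})|\le C(|z|-1)^2$ and $|R_\theta(h(z))|\le CA$,
and the measure $|\d h|$ has mass at most $2$. The sequence $(1+k)z^{-k}$ has $\ell^2$ norm
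at most $C(|z|-1)^{-3/2}$. So this contribution to $\kappa_\theta$ has
$\|\cdot\|_*\le CA$. The same estimates hold for $\partial_\theta R_\theta$, which gives the
third bound.

Finally, $|\gamma(k)|\le CN(\Phi)/k$. The series in (\ref{F}) therefore converges in $L^2$
on $\Gamma$, and its partial sums are $O((|z|-1)^{-1})$ on $J_1\cup J_2$. Termwise
integration gives
$\Lambda_\theta(F)=c_0\gamma(0)/2+\sum_{k\ge1}c_k\gamma(k)=\int_0^\pi\kappa_\theta g\,\d\lambda$.
\qed

\noindent{\sc Proof of Lemma \ref{pert}.} Define the bounded holomorphic function
$$
 \Psi(z)=(1-z^2)^3\,w(z)^{-1}\,\e^{-2\pi\i d_1-\tau h(z)},\qquad z\in\Omega .
$$
By (\ref{ph}), it is real on $J_1$. In Case 2 we restrict $\tau$ by
$\tau H+2\pi(d_1+d_2)\in\pi{\bf Z}$, so that it is also real on $J_2$. We further require
$$
 |\cos(2\pi d_1+\tau\Im s_0)|\ge c .
$$
In Case 0 this always holds. In Case 1 it can be achieved in every interval of length
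$\pi/\Im s_0$. In Case 2, passing from one allowed $\tau$ to the next changes the argument
by $\pi\Im s_0/H\in(0,\pi)$, so one of any two consecutive values will do.

On $\Gamma$ we have $|\Psi|\le C\e^{-\tau}\sin^2\lambda$ and, by (\ref{hp}),
$|\Psi'|\le C\tau\e^{-\tau}$. Put
$$
 \Psi_1(z)=\frac1{2\pi\i}\int_\Gamma\frac{\Psi(\zeta)}{\zeta-z}\,\d\zeta .
$$
The density is Lipschitz and vanishes at $\pm1$, so $|\Psi_1|\le C\tau\e^{-\tau}$ off
$\overline\Gamma$. On $(-1,1)$ we have $|\Psi_1|\le C\e^{-\tau}$, because
$|\e^{\i\lambda}-y|\ge\sin\lambda$.

Extend $\Psi$ by zero to $\{|z|>1,\ \Im z>0\}$. The jumps of $\Psi$ and $\Psi_1$ across
$\Gamma$ cancel, so $\Xi=\Psi-\Psi_1$ is holomorphic and bounded in
$\{\Im z>0\}\cup D_0\cup D^-$. Hence
$$
 \xi(z)=\tfrac12\big(\Xi(z)+\overline{\Xi(\bar z)}\big)
$$
is holomorphic and bounded in $D\setminus\overline{J_1\cup J_2}$, and
$\xi(\bar z)=\overline{\xi(z)}$. Its boundary value on $J_1\cup J_2$ from below is
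$\Psi/2-\Re\Psi_1$, which is real. So $\xi$ is continuous, and hence holomorphic, across
$J_1\cup J_2$. Being bounded, it has removable singularities at the roots lying in $D$.

Let $p=w\Re\Xi$ on $(-1,1)$, with boundary values taken from $U$. Then $p=w\xi$ on $D_0$,
which proves (a). Also $p=p_1+p_2$ with $p_2=-w\Re\Psi_1$, so $|p_2|\le C\e^{-\tau}w$.
Together with the choice of $\tau$, this gives (c).

By Cauchy's theorem in $U$, the covariances associated with $f_{p_1}$ are
$$
 \int_{-1}^1\frac{y^kp_1(y)}{1-y^2}\,\d y
 =-\Re\int_\Gamma z^k(1-z^2)^2\e^{-2\pi\i d_1-\tau h(z)}\d z,\qquad k\ge0 .
$$
Since $|\e^{-\tau h}|=\e^{-\tau}$ on $\Gamma$, Bessel's inequality gives
$\|f_{p_1}\|\le C\e^{-\tau}$. Subtracting the identity for $k=2$ from that for $k=0$ gives
$|\int p_1\d y|\le C\e^{-\tau}$. This proves (b). \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small

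\item Aizenberg, L. (1993). {\em Carleman's Formulas in Complex Analysis}. Kluwer.

\item Borwein, P., Erd\'elyi, T. and Zhang, J. (1994). M\"untz systems and orthogonal
M\"untz--Legendre polynomials. {\em Trans. Amer. Math. Soc.} 342, 523--542.

\item Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution
with dominating bias, I and II. {\em Theory Probab. Appl.} 52.

\item Celov, D., Leipus, R. and Philippe, A. (2010). Asymptotic normality of the mixture
density estimator in a disaggregation scheme. {\em J. Nonparametr. Stat.} 22, 425--442.
arXiv:0802.0817.

\item Chong, T. T. (2006). The polynomial aggregated AR(1) model. {\em Econom. J.} 9,
98--122.

\item Frederiksen, P., Nielsen, F. S. and Nielsen, M. \O. (2012). Local polynomial Whittle
estimation of perturbed fractional processes. {\em J. Econometrics} 167, 426--447.

\item Golubev, G. and Khasminskii, R. (2001). A statistical approach to the Cauchy problem
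for the Laplace equation. In {\em State of the Art in Probability and Statistics}, IMS
Lecture Notes Monogr. Ser. 36.

\item Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic
models. {\em J. Econometrics} 14, 227--238.

\item Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the
fractional differencing coefficient. {\em Bernoulli} 7, 699--731.

\item Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C. (2006). Orthogonal series
density estimation in a disaggregation scheme. {\em J. Statist. Plann. Inference} 136,
2547--2571.

\item Leipus, R., Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2014). Aggregation
and long memory: recent developments. arXiv:1306.3301.

\item Philippe, A., Puplinskait\.e, D. and Surgailis, D. (2014). Contemporaneous
aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Series
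Anal.} 35, 16--39. arXiv:1302.4815.

\item Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive
model. {\em Scand. J. Statist.} 5, 163--168.

\item Szeg\H o, G. (1975). {\em Orthogonal Polynomials}, 4th ed. American Mathematical
Society.

\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation.
{\em BIT} 60, 901--915.

\end{list}
\end{document}
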